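# A SHORT PROOF OF THE VANISHING DISCOUNT LIMIT THEOREM FOR CONTROLLED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

The paper concerns controlled Markov chains with finitely many states and control values, which are indecomposable under every stationary control and whose average cost optimality equation has a unique minimizing control. Laušmanová proved that, as the discount rate vanishes, this control makes the normalized discounted cost asymptotically normal and stochastically smallest among all controls. Both assertions are derived here from one telescoping identity, obtained by Taylor's formula and an integration by parts.

## 1. INTRODUCTION

An asymptotic bound for the distribution of the undiscounted cost in a controlled Markov process was given by Mandl and Romera Ayllón [9]. Laušmanová [5] obtained the counterpart for the cost $C_\infty$ discounted by a factor $\beta\to1$. For finite chains satisfying Assumptions 1, 2 below (indecomposability and uniqueness of the optimal control), her theorem says that under every control

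$$\limsup_{\beta\to1}\mathsf P\left[\sqrt{1-\beta}\left(C_\infty-\frac{\theta}{1-\beta}\right)\le y\right]\le \mathsf P[G\le y].$$

Here $\theta$ is the least average cost and $G$ is a centered normal variable. Moreover, the normalized cost converges in distribution to $G$ if the control departs from the optimal one sufficiently rarely.

The difficulty is that an arbitrary control changes the variance of the cost together with its mean, so that a limit distribution need not exist. In [5] the martingale part of the cost is embedded in a Wiener process by Skorokhod's method, and two further martingales are used to estimate the embedding time. The oscillation of the Wiener process is then compared with the excess cost by a maximal inequality, summed over the possible sizes of that excess. I know of no other proof of the theorem; the later paper [8] on related methods was not available to me.

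The proof below needs none of these steps and invokes no central limit theorem. It compares mean and variance within a single transition. In the Taylor expansion of a test function $f$, the excess cost multiplies $f'$ and the change of variance multiplies $f''$. The indicator of a half-line is a limit of logistic functions, which satisfy $|f''|\le -kf'$ with a constant $k$. For these the first term outweighs the second when $\beta$ is near 1, whatever the control does.

The martingale decomposition in Section 3 goes back to Mandl [7]. The functions $\varphi,\psi$ and inequality (3) are those of [5], and what is needed about them is proved again. The telescoping is Lindeberg's method [6], which Röllin [11] combined with Stein's Gaussian integration by parts for martingales. Srikant [12] added a Poisson equation for the conditional variance to treat uncontrolled chains; here that equation enters through a perturbed test function (see [4]). For independent identically distributed costs the limit theorem is due to Gerber [2], and the interpolation (7) is analogous to the iteration used by Katriel [3]. The inequality for the logistic function is familiar from other contexts (see [1]). The contribution of this paper is to use it, with a small drift inserted in the interpolation, to handle all controls at once.

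## 2. PROBLEM FORMULATION

The notation follows [5]. The state space $I$ and the sets $Z(i)$, $i\in I$, of admissible control values are finite. When the value $z$ is used in state $i$, the chain moves to $j$ with probability $p(i,j,z)$ at cost $c(i,j,z)$. A control chooses $Z_n\in Z(X_n)$ on the basis of the history up to time $n$, possibly with randomization. Thus

$$\mathsf P[X_{n+1}=j\mid\mathscr F_n]=p(X_n,j,Z_n),\qquad \mathscr F_n=\sigma(X_0,Z_0,\dots,X_n,Z_n).$$

The initial distribution is arbitrary. A control of the form $Z_n=\mathbf z(X_n)$ is called stationary. The discounted cost is

$$C_\infty=\sum_{n=0}^\infty\beta^n c(X_n,X_{n+1},Z_n),\qquad 0<\beta<1 .$$

**Assumption 1.** The transition matrix of every stationary control is indecomposable, i.e. it has a single recurrent class.

We use one classical fact of dynamic programming (see [10], Section 8.4). Under Assumption 1 there are numbers $\theta$ and $w_i$, $i\in I$, such that the function

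$$\varphi(i,z)=\sum_j p(i,j,z)\,\bigl(c(i,j,z)+w_j\bigr)-w_i-\theta$$

satisfies the optimality equation

$$(1)\qquad \min_{z\in Z(i)}\varphi(i,z)=0,\qquad i\in I .$$

The number $\theta$ is the least average cost per transition, and a stationary control attaining the minima in (1) is average cost optimal.

**Assumption 2.** Only one stationary control $\mathbf z$ has $\varphi(i,\mathbf z(i))=0$ for all $i\in I$.

From now on $\mathbf z$ is this control. Since a stationary control can be altered in one state alone, $\varphi(i,z)>0$ whenever $z\ne\mathbf z(i)$.

Let $P$ be the transition matrix of $\mathbf z$ and $\pi$ its stationary distribution. Put

$$c_2(i,z)=\sum_j p(i,j,z)\bigl(c(i,j,z)+w_j\bigr)^2-\Bigl[\sum_j p(i,j,z)\bigl(c(i,j,z)+w_j\bigr)\Bigr]^2,$$

$$(2)\qquad \Delta=\sum_i\pi_i\,c_2(i,\mathbf z(i)).$$

Let $G$ be a normal variable with mean $0$ and variance $\Delta/2$, independent of $\{X_n,Z_n\}$. If $\Delta=0$, then $G=0$.

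## 3. DECOMPOSITION OF THE COST

By Assumption 1, the left null space of $\mathrm{Id}-P$ is spanned by $\pi$. Hence the range of $\mathrm{Id}-P$ consists of all vectors orthogonal to $\pi$. By (2), $(c_2(i,\mathbf z(i))-\Delta)_{i\in I}$ is such a vector. We can therefore choose $v_i$, $i\in I$, so that

$$\psi(i,z)=c_2(i,z)+\sum_j p(i,j,z)\,v_j-v_i-\Delta$$

vanishes for $z=\mathbf z(i)$. At the finitely many remaining pairs $\varphi$ is positive. Consequently there is a constant $K\ge0$ with

$$(3)\qquad |\psi(i,z)|\le K\varphi(i,z),\qquad z\in Z(i),\ i\in I .$$

Write $\varphi_n=\varphi(X_n,Z_n)$, $\psi_n=\psi(X_n,Z_n)$ and

$$\xi_n=c(X_n,X_{n+1},Z_n)+w_{X_{n+1}}-w_{X_n}-\theta-\varphi_n .$$

These variables are uniformly bounded. The definitions of $\varphi$, $c_2$ and $\psi$ give

$$(4)\qquad \mathsf E(\xi_n\mid\mathscr F_n)=0,\qquad \mathsf E\bigl(\xi_n^2+v_{X_{n+1}}-v_{X_n}\mid\mathscr F_n\bigr)=\Delta+\psi_n .$$

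Set $\varepsilon=\sqrt{1-\beta}$. The normalized cost, its martingale part and the excess cost are

$$S=\varepsilon\left(C_\infty-\frac\theta{1-\beta}\right),\qquad M=\varepsilon\sum_{n=0}^\infty\beta^n\xi_n,\qquad A=\varepsilon\sum_{n=0}^\infty\beta^n\varphi_n .$$

Since $\varepsilon^2\sum_n\beta^n=1$,

$$(5)\qquad 0\le\varepsilon A\le\max\varphi .$$

Throughout, the constants implied by $O(\cdot)$ are nonrandom and do not depend on $\beta$, $n$, the control or the initial distribution. From

$$\sum_{n=0}^\infty\beta^n(w_{X_n}-w_{X_{n+1}})=w_{X_0}-\varepsilon^2\sum_{n=0}^\infty\beta^n w_{X_{n+1}}=O(1)$$

we get

$$(6)\qquad S=M+A+O(\varepsilon).$$

## 4. AN AUXILIARY IDENTITY

Fix a constant $L\ge0$. The variables

$$(7)\qquad T_n=\beta^nG+\varepsilon\sum_{m=0}^{n-1}\beta^m(\xi_m+L\varepsilon\varphi_m),\qquad n=0,1,\dots,$$

start at $T_0=G$ and converge to $M+L\varepsilon A$.

**Proposition 1.** Let Assumptions 1, 2 hold, and let $f,f',f'',f'''$ be bounded and continuous on the real line. Under any control

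$$(8)\qquad \mathsf Ef(M+L\varepsilon A)=\mathsf Ef(G)+\varepsilon^2\sum_{n=0}^\infty\beta^n\,\mathsf E\Bigl[L\varphi_nf'(T_n)+\tfrac12\beta^n\psi_nf''(T_n)\Bigr]+O(\varepsilon),$$

where the implied constant may depend on $f$ and $L$.

Proof. Write $U\doteq V$ if $\mathsf E|U-V|=O(\varepsilon^3\beta^n)$. The increments of (7) are

$$D_n=T_{n+1}-T_n=\varepsilon\beta^n\xi_n+\varepsilon^2\beta^n(L\varphi_n-G).$$

As $\xi_n,\varphi_n$ are bounded and $\mathsf E|G|^3<\infty$,

$$(9)\qquad \varepsilon^2|D_n|\doteq0,\qquad D_n^2\doteq\varepsilon^2\beta^{2n}\xi_n^2,\qquad |D_n|^3\doteq0 .$$

We shall sum the increments of

$$H_n=f(T_n)+\tfrac12\varepsilon^2\beta^{2n}v_{X_n}f''(T_n).$$

By Taylor's formula,

$$f(T_{n+1})=f(T_n)+D_nf'(T_n)+\tfrac12D_n^2f''(T_n)+O(|D_n|^3),$$

$$\beta^2f''(T_{n+1})=f''(T_n)+O(\varepsilon^2+|D_n|).$$

Together with (9) this yields

$$H_{n+1}-H_n\doteq D_nf'(T_n)+\tfrac12\varepsilon^2\beta^{2n}\bigl(\xi_n^2+v_{X_{n+1}}-v_{X_n}\bigr)f''(T_n).$$

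Condition on $\mathscr F_n$ and $G$. This fixes $T_n$, and (4) remains valid because $G$ is independent of the chain. Hence

$$(10)\qquad \mathsf E(H_{n+1}-H_n)=\varepsilon^2\beta^n\,\mathsf E\Bigl[(L\varphi_n-G)f'(T_n)+\tfrac12\beta^n(\Delta+\psi_n)f''(T_n)\Bigr]+O(\varepsilon^3\beta^n).$$

The variable $T_n-\beta^nG$ is independent of $G$. Integration by parts against the density of $G$ therefore gives

$$\mathsf E\bigl[Gf'(T_n)\bigr]=\tfrac12\Delta\,\beta^n\,\mathsf Ef''(T_n),$$

and for $\Delta=0$ this holds trivially. So the two corresponding terms in (10) cancel.

Now sum (10) over $n$. The errors add up to $O(\varepsilon^3\sum_n\beta^n)=O(\varepsilon)$. Further, $H_0=f(G)+O(\varepsilon^2)$, and $H_n\to f(M+L\varepsilon A)$ boundedly as $n\to\infty$. This proves (8). □

## 5. STATEMENT OF RESULTS

The next two propositions are Propositions 2 and 3 of [5], the first being stated uniformly in the control. For $\Delta>0$ we have

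$$\mathsf P[G\le y]=\Phi\left(\frac{y}{\sqrt{\Delta/2}}\right),$$

where $\Phi$ is the standard normal distribution function.

**Proposition 2.** Under Assumptions 1, 2, for every real $y$,

$$(11)\qquad \limsup_{\beta\to1}\ \sup_{\{Z_n\}}\ \mathsf P\left[\sqrt{1-\beta}\left(C_\infty-\frac\theta{1-\beta}\right)\le y\right]\le\mathsf P[G\le y],$$

the supremum being taken over all controls.

Proof. Fix $k>0$ and apply Proposition 1 with

$$f(x)=f_k(x)=\frac{k}{k+e^{k(x-y)}},\qquad L=\tfrac12Kk .$$

We have $0<f<1$ and $f'=-kf(1-f)$. Thus $f$ is decreasing, and its derivatives, being polynomials in $f$, are bounded. Moreover $f''=-k(1-2f)f'$, so that $|f''|\le-kf'$. By (3),

$$L\varphi_nf'(T_n)+\tfrac12\beta^n\psi_nf''(T_n)\le\bigl(L-\tfrac12Kk\bigr)\varphi_nf'(T_n)=0 .$$

Hence the series in (8) has no positive term.

Let $\beta$ be so near to 1 that $L\varepsilon\le1$. Then $M+A\ge M+L\varepsilon A$. Using the monotonicity of $f$, (6) and (8), we obtain under every control

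$$f(y)\,\mathsf P[S\le y]\le\mathsf Ef(S)\le\mathsf Ef(M+L\varepsilon A)+O(\varepsilon)\le\mathsf Ef(G)+O(\varepsilon).$$

Since $f(y)=k/(k+1)$, the left-hand side of (11) is at most $(1+1/k)\,\mathsf Ef_k(G)$. As $k\to\infty$, the functions $f_k$ converge at every point to the indicator of $(-\infty,y]$. Bounded convergence gives (11). □

**Proposition 3.** In addition to Assumptions 1, 2, suppose that the control satisfies

$$(12)\qquad \sqrt{1-\beta}\sum_{n=0}^\infty\beta^n\varphi(X_n,Z_n)\to0\quad\text{in probability as }\beta\to1 .$$

Then $S$ converges in distribution to $G$. In particular, if $\Delta>0$, then for every real $y$

$$\lim_{\beta\to1}\mathsf P\left[\sqrt{1-\beta}\left(C_\infty-\frac\theta{1-\beta}\right)\le y\right]=\Phi\left(\frac y{\sqrt{\Delta/2}}\right).$$

Proof. Condition (12) says that $A\to0$ in probability. By (5) and bounded convergence, $\mathsf E(\varepsilon A)\to0$. For any $f$ as in Proposition 1, identity (8) with $L=0$ and inequality (3) give

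$$|\mathsf Ef(M)-\mathsf Ef(G)|\le\tfrac12K\sup|f''|\;\mathsf E(\varepsilon A)+O(\varepsilon)\to0 .$$

Taking $f(x)=\cos tx$ and $f(x)=\sin tx$, we see that $M$ converges in distribution to $G$. So does $S$, because $S-M\to0$ in probability by (6). □

Under the stationary control $\mathbf z$ all $\varphi_n$ vanish, so (12) holds. Its normalized cost thus has the limit distribution of $G$, and by Proposition 2 no control is asymptotically better.
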